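# Privately Estimating Monotone Statistics with Partially Ordered Values

Claude

*Autonomous unpublished manuscript*

## Abstract

For real-valued monotone statistics, the factor $1/\varepsilon$ that subsample-and-aggregate loses in sample size is a computational cost: Brown, Linder, Majid, and Singhal trade it for running time. We ask what happens when the values are only partially ordered, as sets, subspaces, partitions, and matrices are. The task is to privately release an element lying between the value of the statistic on the dataset and its value on some $N$ records.

For orders of height $h$, the optimal sample size is $\Theta\big((N+h\log(1/\delta))/\varepsilon\big)$ whenever $N/\varepsilon\le 2^{h/\log^2h}$. In this range, no amount of computation removes the factor $1/\varepsilon$. For very large $N$ the overhead becomes additive, but it is essentially exponential in $h$. In contrast, the overhead is additive and polynomial in $h$ for every lattice, and additive and polylogarithmic in the size of every finite order.

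## 1 Introduction

We consider releasing a statistic under differential privacy (DP) when all we know is that it is *monotone*: adding a record never decreases it. Suppose the statistic needs $N$ records to be useful. A natural goal is an output between its value on the whole dataset and its value on some $N$ records.

For values in $[\kappa]$, this problem is well understood. Subsample-and-aggregate [NRS07] uses $n\approx N\log(\kappa)/\varepsilon$ records. The shifted inverse mechanism [FDY22] uses $n\approx N+\log(\kappa)/\varepsilon$ records and exponential time. Brown, Linder, Majid, and Singhal [BLMS26] interpolate between the two. They save a factor $t$ in samples using time $e^{O(t)}$, and they prove a matching query lower bound.

These mechanisms compute medians and quantiles, so they need a totally ordered range. Yet the applications in [BLMS26] are numerical summaries of richer monotone objects. The Gram matrix grows in the Loewner order, and the total loss grows pointwise as a function of the parameter. Other monotone statistics are not numbers at all, such as the span of the records or the set of items that meet a support threshold.

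Releasing such an object $F$ directly is attractive. If $F(Z')\le q\le F(Z)$, then $\psi(F(Z'))\le\psi(q)\le\psi(F(Z))$ for every order-preserving $\psi$ at once, with no cost for composition. We therefore ask:

> *If the range is only partially ordered, can computation still buy back the factor $1/\varepsilon$?*

It can if the range is a lattice of small height, or if the range is not too large. In general it cannot.

**Table 1.** Records needed to retain $N$ of them. Here $\tau=\frac1\varepsilon\log\frac h\delta$ and $m=\lfloor2^{h/\log^2h}\rfloor$. Constants are suppressed, and the lower bounds are for the worst order of height $h$.

| Range | Records $n$ | Source |
|---|---|---|
| Chain of size $\kappa$ | $N+\log(\kappa)/\varepsilon$ | [FDY22] |
| Any order of size $\kappa$ | $N+\log^3(\kappa)/\varepsilon$ | Theorem 3.5 |
| Lattice of height $h$ | $N+h^2\tau$ | Theorem 3.2 |
| Order of height $h$, $N\le\varepsilon m$ | $(N+h\log\frac1\delta)/\varepsilon$, **tight** | Theorem 1.1 |
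| Order of height $h$, $N\ge m/\varepsilon$ | between $N+m/\varepsilon$ and $N+2^h\tau$ | Theorem 1.1 |

### 1.1 Our results

Let $F$ be a monotone statistic with values in a partial order $P$. Write $Z_{-U}$ for the dataset $Z$ with the records in positions $U$ deleted. An element $q\in P$ is *$\lambda$-valid* for $Z$ if

$$F(Z_{-U})\le q\le F(Z)\qquad\text{for some $U$ with }|U|\le\lambda .$$

A mechanism has *depth* $\lambda$ if, on every dataset, its output is $\lambda$-valid with probability at least $2/3$. The *height* of $P$ is the largest number of strict inequalities in a chain. An order of small height may be infinite.

#### 1.1.1 General partial orders

Let $n^*(N,h)$ be the least $n\ge N$ such that every monotone statistic on $n$ records, with range of height at most $h$, has an $(\varepsilon,\delta)$-DP mechanism of depth $n-N$.

**Theorem 1.1** (Corollary of Theorems 3.1, 3.2, 4.1 and Proposition 4.2). *Let $h$ be sufficiently large, $0<\varepsilon\le1/250$, $0<\delta\le(\varepsilon/2h)^2$, and $m=\lfloor2^{h/\log^2h}\rfloor$.*

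1. *If $1\le N\le\varepsilon m$, then $\displaystyle n^*(N,h)=\Theta\Big(\frac{N+h\log(1/\delta)}{\varepsilon}\Big)$.*
2. *If $N\ge m/\varepsilon$, then $\displaystyle\frac{m}{100\varepsilon}<n^*(N,h)-N\le O\Big(\frac{2^h\log(1/\delta)}{\varepsilon}\Big)$.*

The main contribution is the lower bound. Given enough time, the median-of-quantiles mechanism of [BLMS26] retains any fraction $p<1/4$ of the data. With a partially ordered range of height only $\tilde O(\log n)$, no mechanism retains a fraction $100\varepsilon$. This holds even if the mechanism is designed for the particular statistic and has unlimited time.

#### 1.1.2 Lattices and finite orders

**Theorem 1.2** (Informal version of Theorems 3.2 and 3.5). *If $P$ is a lattice of height $h$, depth $O(h^2\log(h/\delta)/\varepsilon)$ is achievable under $(\varepsilon,\delta)$-DP. If $P$ is any finite order, depth $O(\log^3|P|/\varepsilon)$ is achievable under $\varepsilon$-DP.*

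For lattices, the tradeoff between samples and queries also survives (Corollary 3.4).

The first statement covers every monotone black box that returns a subspace of $\mathbb F^d$ over any field, a partition of $d$ features, or at most $d$ items from an unbounded vocabulary. In each case the depth is $O(d^2\log(d/\delta)/\varepsilon)$. The second statement covers every monotone summary that fits in $s$ bits, with depth $O(s^3/\varepsilon)$.

Both dependences are optimal up to a polynomial (Proposition 4.2), but we do not determine the exponents. Our results concern samples and queries. We make no claim of polynomial running time.

### 1.2 Our techniques

**Tilting in place of quantiles.** The key observation of [BLMS26] is that, under subsampling at rate $p$, one record changes the probability of a downward-closed event by a factor of at most $1/(1-p)$. We apply this observation to the acceptance probability of a rejection sampler that favors values low in the order. A given record then almost never affects the value of the accepted subsample, so that value can be published without noise.

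**Plateaus.** As more deletions are allowed, the lowest reachable rank can drop at most $h$ times. In a lattice, meets give a canonical value for each deletion budget, so a short plateau gives stability. Without meets, we compare two deletion sets through their union, which doubles the budget. This is the source of the factor $2^h$.

**The lower bound.** We encode a vertex of a cubic graph of large girth in the dataset. Moving to an adjacent vertex changes $O(1/\varepsilon)$ records, and any $100\varepsilon$ fraction of the records confines the vertex to a subtree with at most $n$ vertices. Because the graph branches, no private mechanism can name a vertex near the true one.

The confining subtree is itself a monotone statistic, but its range has height about $n$. The central step compresses it to a label that still names a nearby vertex and changes only $\tilde O(\log n)$ times as the subtree grows.

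### 1.3 Related work

**Black-box evaluation.** The validity guarantee is that of [FDY22]. Real-valued statistics that need not be monotone are treated in [LRSS25, SS25]. Closest to our question, Afzali, Ashtiani, and Smith [AAS26] privately return a point in the convex hull of nearby values of a statistic with finite range in $\mathbb R^d$. For orders defined by a convex cone, Carathéodory's theorem turns their guarantee into validity at a depth polynomial in $d$. Our bounds use no geometry. We are not aware of earlier work on general partially ordered ranges.

**Particular statistics and stable selection.** Sets of items [KKMN09] and linear spans [SiS21, KMMST25] have dedicated private algorithms. That subsampling can replace noise appears in [LQS12]. Accepting a subsample with a probability that is stable under deletion also appears in the subsample-test-aggregate reduction of Rubinstein et al., as described in [AAS26]. Our plateau mechanism is a form of propose-test-release [DL09], and its doubling resembles the irreducibility argument of [GGKM21].

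**Ingredients of the lower bound.** Our privacy contradiction is a probabilistic form of Willett's theorem that graphs of large girth lack Property A [Wil11]. The encoding is the $\mathbb Z_2$-homology cover used by Arzhantseva, Guentner, and Špakula [AGS12]. The compression uses deterministic coin tossing [CV86] and the idea of first choosing a length scale stably, as in [BNS13].

## 2 Preliminaries

A dataset is a tuple $Z\in\mathcal Z^n$, and *neighbors* differ in one position. For $R\subseteq[n]$, the subsample $Z_R$ replaces the records outside $R$ by $\bot$, and $Z_{-U}=Z_{[n]\setminus U}$. A map $F:(\mathcal Z\cup\{\bot\})^n\to P$ is *monotone* if $F(S_R)\le F(S)$ for all $S$ and $R$. Our mechanisms know $P$ and have query access to $F$. We write $\log$ for the base-2 logarithm.

The *rank* $\operatorname{rk}(q)\in\{0,\dots,h\}$ is the length of the longest chain ending at $q$. We repeatedly use that

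$$q\le q'\ \text{ and }\ \operatorname{rk}(q)\ge\operatorname{rk}(q')\quad\Longrightarrow\quad q=q'.\tag{1}$$

A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal M(Z)\in Y]\le e^\varepsilon\Pr[\mathcal M(Z')\in Y]+\delta$ for all neighbors $Z,Z'$ and all events $Y$.

**Fact 2.1** (Group privacy). If $Z,Z'$ differ in at most $k$ positions, then $\Pr[\mathcal M(Z)\in Y]\le e^{k\varepsilon}(\Pr[\mathcal M(Z')\in Y]+\delta/\varepsilon)$. Moreover, the two output laws are within total variation distance $k(\varepsilon+\delta)$.

**Fact 2.2** (Exponential mechanism; see [DR14]). Given scores of sensitivity 1 on a finite set $P$, sampling $q$ with probability proportional to $e^{\varepsilon\,\mathrm{score}(q)/2}$ is $\varepsilon$-DP. The sampled score falls short of the maximum by $k$ or more with probability at most $|P|e^{-\varepsilon k/2}$.

**Fact 2.3** (AboveThreshold [DR14, Section 3.6]). There is an $\varepsilon$-DP algorithm that scans at most $h$ queries of sensitivity $\Delta$ against a threshold $\theta$ and reports where it stops, if anywhere. Let $\gamma=\frac{8\Delta}{\varepsilon}\ln\frac{2h}\delta$. With probability at least $1-\delta$, every query it passes over is at most $\theta+\gamma$, and the query at which it stops is at least $\theta-\gamma$.

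**Fact 2.4** (Local lemma; see [AS16]). Suppose each event in a finite family has probability at most $\pi$ and is mutually independent of all but at most $d$ others. If $e\pi(d+1)\le1$, then with positive probability none of the events occurs.

**Fact 2.5** ([ES63]). For every $g\ge3$ there is a connected 3-regular graph of girth at least $g$ with $2^{O(g)}$ vertices.

**Fact 2.6** ([CV86, Lin92]). There is a deterministic rule that selects a maximal independent set in any graph of maximum degree 2 whose vertices have distinct labels from $[M]$. Whether a vertex is selected depends only on its labeled neighborhood of radius $\sigma=O(\log^*M)$, where $\sigma\ge1$.

## 3 Framework for privately evaluating order-valued statistics

We give three mechanisms. The first retains a $\Theta(\varepsilon)$ fraction of the data. The other two delete a number of records that does not depend on $n$.

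### 3.1 Tilted subsampling

**Theorem 3.1** (Tilted subsampling). *Fix $\varepsilon,\delta,\beta\in(0,1)$ and an order $P$ of height $h$. For every monotone $F$, Algorithm 1 is $(\varepsilon,\delta)$-DP and makes at most $\delta^{-h}$ queries in expectation. If $n\ge\frac{24}\varepsilon\big(h\ln\frac1\delta+\ln\frac1\beta\big)$, then with probability at least $1-\beta$ it outputs $F(Z_R)$ for a set $R$ with $|R|\ge\varepsilon n/6$.*

> **Algorithm 1** (tilted subsampling)
> 1. Form $R\subseteq[n]$ by including each position independently with probability $p=\varepsilon/3$.
> 2. With probability $\delta^{\operatorname{rk}F(Z_R)}$, output $F(Z_R)$. Otherwise return to Step 1.
>
> Neither $R$ nor the number of rounds is released.

*Proof.* We begin with privacy. Let $Z,Z'$ differ in position $i$. Let $w_Z(Y)$ be the probability that a single round produces an output in $Y$, so that the output law is $w_Z(\cdot)/w_Z(P)$. Put $q_0=F(Z_{R\setminus\{i\}})$ and

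$$\mu(Y)=\mathbb E\big[\delta^{\operatorname{rk}q_0}\,\mathbf 1[q_0\in Y]\big].$$

The measure $\mu$ is the same for $Z$ and $Z'$. We claim that

$$(1-p)\mu(Y)\le w_Z(Y)\le\mu(Y)+p\delta\,\mu(P),\qquad w_Z(P)\le\mu(P).\tag{2}$$

The first inequality counts only the rounds with $i\notin R$. The last holds because $F(Z_R)\ge q_0$. For the middle one, rounds with $F(Z_R)=q_0$ contribute at most $\mu(Y)$. In all other rounds $i\in R$ and the rank exceeds that of $q_0$, so these contribute at most $p\delta\mu(P)$.

Applying (2) to both datasets gives

$$\frac{w_Z(Y)}{w_Z(P)}\le\frac{\mu(Y)+p\delta\mu(P)}{(1-p)\mu(P)}\le\frac1{(1-p)^2}\cdot\frac{w_{Z'}(Y)}{w_{Z'}(P)}+\frac{p\delta}{1-p}.$$

Since $p\le1/3$, we have $(1-p)^{-2}\le e^{3p}=e^\varepsilon$ and $p/(1-p)\le1$. This proves privacy.

Each round stops with probability at least $\delta^h$, which bounds the expected number of queries. It also shows that conditioning on stopping multiplies any probability by at most $\delta^{-h}$. By a Chernoff bound, the accepted set has $|R|<pn/2$ with probability at most $\delta^{-h}e^{-pn/8}\le\beta$. ∎

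### 3.2 Releasing a plateau

**Theorem 3.2** (Plateau mechanism). *Fix $\varepsilon,\delta\in(0,1)$ and an order $P$ of height $h\ge1$. Let $\gamma=\frac{24}\varepsilon\ln\frac{2h}\delta$ and $\tau=2\gamma+3$. For every monotone $F$ there is an $(\varepsilon,\delta)$-DP mechanism whose output is $\lambda$-valid with probability at least $1-\delta$, where $\lambda=2^h\tau$. If $P$ is a lattice, one can take $\lambda=h^2\tau$.*

*Proof.* We treat both cases together. In the general case, set $c=2$ and $\mathcal V_k(Z)=\{F(Z_{-U}):|U|\le k\}$. In the lattice case, set $c=1$ and let $\mathcal V_k(Z)$ consist of the single element

$$F_k(Z)=\bigwedge_{|U|\le k}F(Z_{-U}).$$

Suppose $Z,Z'$ differ in position $i$. Adding $i$ to the deletion sets shows that every element of $\mathcal V_k(Z')$ lies above an element of $\mathcal V_{k+1}(Z)$.

Let $\rho_0=\operatorname{rk}F(\bot^n)$. For $\rho_0\le\rho\le h$, let $\alpha_\rho(Z)$ be the least $k$ such that $\mathcal V_k(Z)$ contains an element of rank at most $\rho$, and let $q_\rho(Z)$ be such an element. By the previous paragraph, $\alpha_\rho$ has sensitivity 1. Hence the *gap* $g_\rho=\alpha_{\rho-1}-c\,\alpha_\rho$ has sensitivity at most 3.

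> **Algorithm 2** (plateau mechanism)
> 1. Run AboveThreshold on $g_h,g_{h-1},\dots,g_{\rho_0+1}$ with threshold $\gamma+3$.
> 2. Let $\hat\rho$ be the index at which it stops, or $\rho_0$ if it never stops.
> 3. Output $q_{\hat\rho}(Z)$.

**Claim 3.3.** *If $\rho=\rho_0$ or $g_\rho(Z)\ge3$, then $q_\rho(Z)=q_\rho(Z')$ for every neighbor $Z'$.*

*Proof.* By (1), $q_{\rho_0}$ always equals $F(\bot^n)$. Otherwise write $\alpha=\alpha_\rho(Z)$, so that $\alpha_\rho(Z')\le\alpha+1$. We find $q\in\mathcal V_{c\alpha+2}(Z)$ below both $q_\rho(Z)$ and $q_\rho(Z')$.

In the general case, let $U,U'$ be the deletion sets defining these two values, and take $q=F(Z_{-(U\cup U'\cup\{i\})})$. In the lattice case, take $q=F_{\alpha+2}(Z)$. Since $c\alpha+2<\alpha_{\rho-1}(Z)$, the rank of $q$ is at least $\rho$. By (1), both values equal $q$. ∎

By Fact 2.3, $\hat\rho$ satisfies the hypothesis of the claim except with probability $\delta$. Since $\hat\rho$ is $\varepsilon$-DP, summing over the indices $\rho$ that satisfy this hypothesis and have $q_\rho(Z)\in Y$ gives

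$$\Pr[\mathcal M(Z)\in Y]\le e^\varepsilon\Pr[\mathcal M(Z')\in Y]+\delta .$$

For accuracy, note that $\alpha_h=0$. With probability at least $1-\delta$, every index passed over satisfies $\alpha_{\rho-1}\le c\alpha_\rho+\tau$. In the general case this gives $\alpha_{\hat\rho}\le2^h\tau$, as required.

In the lattice case, the output is $F_k(Z)\le F(Z)$ for some $k\le h\tau$. Start from $F(Z)$ and repeatedly take the meet with a term $F(Z_{-U})$, $|U|\le k$, that strictly lowers the current value. This reaches $F_k(Z)$ within $h$ steps. The union of the sets used has size at most $h^2\tau$, and deleting it gives a value below $F_k(Z)$. ∎

Using joins and a random covering design, as in [SS25], we obtain a lattice counterpart of median-of-quantiles.

**Corollary 3.4.** *Let $P$ be a lattice of height $h$, let $\lambda=\lfloor h^2\tau\rfloor\le n$, and let $p\in(0,1)$. There is an $(\varepsilon,\delta)$-DP mechanism that queries $F$ on $T=\lceil(1-p)^{-\lambda}(\lambda\ln n+\ln\frac1\delta)\rceil$ independent rate-$p$ subsamples $S_1,\dots,S_T$. With probability at least $1-2\delta$, its output $q$ satisfies $F(S_j)\le q\le\bigvee_lF(S_l)$ for some $j$.*

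*Proof.* Draw the index sets $R_1,\dots,R_T$ independently of the data. Let $\tilde F(S)$ be the join of $F(S_{R_j})$ over those $j$ for which $S$ has no $\bot$ in $R_j$. This statistic is monotone, and its values on all subsamples of $Z$ are determined by $T$ queries. Apply Theorem 3.2 to $\tilde F$. Except with probability $n^\lambda e^{-T(1-p)^\lambda}\le\delta$, every set of $\lambda$ positions is disjoint from some $R_j$. In that case $\lambda$-validity for $\tilde F$ gives the stated guarantee. ∎

### 3.3 Finite orders

**Theorem 3.5.** *Let $P$ be a finite order of height $h$, and let $\varepsilon,\beta\in(0,1)$. Put $s=\lfloor\log|P|\rfloor+1$, $w=\min\{h,s^2\}$, and $k=\lceil\frac2\varepsilon\ln\frac{|P|}\beta\rceil$. For every monotone $F$ there is an $\varepsilon$-DP mechanism whose output is $(w+1)k$-valid with probability at least $1-\beta$.*

*Proof.* Say that $q$ *covers* a set $T$ if $q\le F(Z_{-T})$. The following claim substitutes for meets.

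**Claim 3.6.** *There is a set $U$ with $|U|\le wk$ such that $F(Z_{-U})$ covers every $T$ with $|T|\le k$.*

*Proof.* Start from $U=\emptyset$, and add any uncovered $T$ to $U$ as long as one exists. The new value covers $T$, so it is strictly lower than the old one. The process therefore ends with $|U|\le hk$.

For the other bound, keep one representative $T$ for each distinct value $F(Z_{-T})$. There are fewer than $2^s$ representatives. Sample $s$ of those not yet covered, uniformly and independently.

A fixed $q\in P$ that covers fewer than half of the remaining representatives covers all the samples with probability at most $2^{-s}$. So for some choice of samples, no such $q$ covers them all. Deleting the union of the samples gives a value that does cover them all, and hence covers at least half of the remaining representatives. After $s$ rounds none remains. Let $U$ be the union of all the samples. ∎

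For each $q\ge F(\bot^n)$, define

$$a(q)=\min\{|U|:F(Z_{-U})\le q\},\qquad b(q)=\min\{|T|:q\not\le F(Z_{-T})\},$$

with $\min\emptyset=\infty$. Both conditions persist when the deletion set grows. Adding the position in which two neighbors differ therefore shows that

$$\mathrm{score}(q)=\min\{b(q),\ (w+1)k-a(q)\}$$

has sensitivity 1. By Claim 3.6, some element has score at least $k$. By Fact 2.2, the exponential mechanism returns an element of positive score with probability at least $1-\beta$. Such an element has $q\le F(Z)$ and $a(q)<(w+1)k$. ∎

## 4 Sample complexity lower bounds for order-valued statistics

The bounds in this section hold for mechanisms that know $F$ completely.

**Theorem 4.1** (Main lower bound). *Let $h$ be sufficiently large, $m=\lfloor2^{h/\log^2h}\rfloor$, $0<\varepsilon\le1/250$, and $0\le\delta\le\varepsilon$. Suppose the integers $n\ge1$ and $\lambda\ge0$ satisfy one of the following:*

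1. *$n\le m$ and $\lambda\le(1-100\varepsilon)n$;*
2. *$\lambda\le\min\{n/2,\ m/(100\varepsilon)\}$.*

*Then there is a monotone statistic on $n$ records, with values in a finite order of height at most $h$, that has no $(\varepsilon,\delta)$-DP mechanism of depth $\lambda$.*

We first record two simpler bounds, which use standard packing arguments.

**Proposition 4.2.**

1. *Let $h\ge2$, $\varepsilon\in(0,1)$, and $0<\delta\le(\varepsilon/2h)^2$, and put $k=\lfloor\ln(1/\delta)/(2\varepsilon)\rfloor$. Some statistic with values in a lattice of height $h$ requires depth at least $n'=\min\{n,(h-1)k\}$ under $(\varepsilon,\delta)$-DP.*
2. *Let $P$ be a finite order with a least element, and let $\lambda<n/2$. If every monotone statistic into $P$ has an $\varepsilon$-DP mechanism of depth $\lambda$, then $2\lambda+1\ge\frac1\varepsilon\ln(2|P|/3)$.*

*Proof.* For the first part, take the lattice of subsets of $[M]$ of size at most $h-1$, together with a top element. Let $F(S)$ be the set of values in the first $n'$ positions, or the top element if that set is too large. Split these positions into at most $h-1$ groups of size at most $k$. Fill group $j$ with copies of an independent uniform $x_j\in[M]$.

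At depth less than $n'$, a valid output is a set containing some $x_j$. If group $j$ is overwritten by a fixed value, the output is a set containing $x_j$ with probability at most $h/M$. By Fact 2.1, the success probability is at most $he^{k\varepsilon}(h/M+\delta/\varepsilon)$. Since $he^{k\varepsilon}\delta/\varepsilon\le1/2$, this is below $2/3$ for large $M$.

For the second part, let $F(S)=q$ if $q$ fills at least $\lambda+1$ of the first $2\lambda+1$ positions, and let $F(S)$ be the least element otherwise. When all these positions hold $q$, the only valid output is $q$. Group privacy gives $|P|\cdot\frac23e^{-\varepsilon(2\lambda+1)}\le1$. ∎

*Proof of Theorem 1.1.* The upper bounds are Theorems 3.1 and 3.2. In the first regime, case 1 of Theorem 4.1 rules out every $n\le N/(100\varepsilon)$, and Proposition 4.2 rules out every $n\le(h-1)\lfloor\ln(1/\delta)/(2\varepsilon)\rfloor$. In the second regime, case 2 rules out every $n\le N+m/(100\varepsilon)$. ∎

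### 4.1 Proof of Theorem 4.1

Let $k=\lfloor1/(20\varepsilon)\rfloor$, so that $k\ge12$ and $k\ge1/(25\varepsilon)$. By Fact 2.5, fix a connected 3-regular graph $\Gamma=(V,E)$ with girth at least $2m^2+4$ and $2^{O(m^2)}$ vertices. A nonempty connected set of at most $m$ vertices induces a tree, which we call a *small tree*.

The construction uses two lemmas, whose proofs we defer. The first decides which records store information about each edge. The second compresses small trees.

**Lemma 4.3** (Assignment). *There are sets $K_e\subseteq[n]$ for $e\in E$, with $1\le|K_e|\le k$, such that every subtree of $\Gamma$ with $m$ edges satisfies $|\bigcup_eK_e|>\lambda$, the union being over its edges.*

**Lemma 4.4** (Compression). *For some $H=O(\log m\cdot\log\log m\cdot\log^*m)$, each small tree $T$ can be given a label $\phi(T)=(\Phi(T),A(T))$, with $\Phi(T)\in[H]$ and $\emptyset\ne A(T)\subseteq T$, such that*

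$$T'\subseteq T\quad\Longrightarrow\quad\Phi(T')<\Phi(T)\ \text{ or }\ \phi(T')=\phi(T).$$

For large $h$, our choice of $m$ gives $H+1\le h\le m$.

**The datasets.** Fix a vertex $v_0$. For $\omega\in\mathbb F_2^E$, let $\partial\omega\in\mathbb F_2^V$ record the parity of $\omega$ around each vertex. Say that $\omega$ *encodes* $v$ if $\partial\omega=\mathbf 1_v+\mathbf 1_{v_0}$. Every vertex has an encoding because $\Gamma$ is connected.

The data universe is $\mathbb F_2^E$. The $i$th record of the dataset $Z(\omega)$ agrees with $\omega$ on the edges $e$ with $i\in K_e$, and is zero elsewhere.

**The statistic.** Given any $S\in(\mathbb F_2^E\cup\{\bot\})^n$, call $\omega$ *consistent* with $S$ if $\omega_e=(s_i)_e$ whenever $i\in K_e$ and $s_i\ne\bot$. Let $D(S)$ be the set of vertices that have a consistent encoding. Deleting records can only enlarge $D(S)$.

Call $e$ *erased* if $s_i=\bot$ for all $i\in K_e$. If one consistent vector exists, the others are obtained by changing it arbitrarily on erased edges. A vector supported on erased edges with boundary $\mathbf 1_u+\mathbf 1_v$ exists exactly when erased edges connect $u$ to $v$. Hence $D(S)$ is either empty or a connected component of the graph of erased edges. Define

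$$F(S)=\begin{cases}(0,\emptyset)&\text{if }D(S)=\emptyset,\\ \phi(D(S))&\text{if }1\le|D(S)|\le m,\\ (H+1,\emptyset)&\text{if }|D(S)|>m.\end{cases}$$

Let $P$ be the image of $F$, ordered by the transitive closure of the relations $F(S_R)\le F(S)$. By Lemma 4.4, whenever such a relation joins distinct values, the lower value has the larger first coordinate. So $P$ is a partial order of height at most $H+1\le h$, and $F$ is monotone.

**Valid outputs locate the vertex.** Let $\omega$ encode $v$, and let $Z=Z(\omega)$. Then $D(Z)=\{v\}$. If $|U|\le\lambda$, Lemma 4.3 shows that no subtree with $m$ edges is entirely erased in $Z_{-U}$. Thus $1\le|D(Z_{-U})|\le m$.

Consequently, a $\lambda$-valid output $q=(\Phi,A)$ has $\Phi\in[H]$. It is joined to $F(Z)$ by at most $H$ of the generating relations, all between labels of small trees. In each relation, the two vertex sets lie in a common small tree. Therefore every vertex of $A$ is within distance $Hm\le m^2$ of $v$.

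Suppose that an $(\varepsilon,\delta)$-DP mechanism of depth $\lambda$ exists. Post-process its output to a vertex of $A$, or to $v_0$ if $A$ is empty. Let $\pi_v$ be the law of this vertex on input $Z(\omega)$, where $\omega$ is a uniformly random encoding of $v$. Then $\pi_v$ puts mass at least $2/3$ within distance $m^2$ of $v$.

**The privacy violation.** For an edge $e=uv$, flipping $\omega_e$ is a bijection between encodings of $v$ and encodings of $u$. It changes at most $k$ records. By Fact 2.1,

$$d_{\mathrm{TV}}(\pi_u,\pi_v)\le k(\varepsilon+\delta)\le1/10.\tag{3}$$

By the girth bound, a vertex within distance $m^2+1$ of $x$ has at most one neighbor closer to $x$ and at least two neighbors farther from $x$. Draw a uniformly random directed edge $(v,u)$, and consider the event

$$\operatorname{dist}(v,x)<\operatorname{dist}(u,x)\le m^2+1 .$$

If $x\sim\pi_v$, then given $v$ and $x$, the vertex $u$ is a uniform neighbor of $v$. The event then has probability at least $\frac23\cdot\frac23=\frac49$.

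If instead $x\sim\pi_u$, then given $u$ and $x$, the vertex $v$ is a uniform neighbor of $u$. The event then has probability at most $\frac13$. The difference is at least $\frac19$, contradicting (3). ∎

It remains to prove the two lemmas.

### 4.2 Proof of Lemma 4.3

The case $\lambda=0$ is trivial. Otherwise, form each $K_e$ from $k$ independent uniform draws from $[n]$. A fixed subtree with $m$ edges violates the conclusion with probability at most $\binom n\lambda(\lambda/n)^{km}$.

In case 1 of the theorem, this is at most

$$2^ne^{-100\varepsilon km}\le(2e^{-4})^m\le25^{-m}.$$

In case 2, we have $\lambda\le km/4$ and $\lambda/n\le1/2$. Using $k\ge12$, the probability is at most

$$e^\lambda(\lambda/n)^{km-\lambda}\le\big((2e)^{1/4}/2\big)^{km}\le25^{-m}.$$

A subtree with $m$ edges containing a given vertex is traced by a walk of length $2m$ from that vertex, so there are at most $9^m$ such subtrees. Each subtree therefore meets at most $(m+1)9^m$ subtrees, itself included. Since $e(m+1)(9/25)^m\le1$ for $m\ge3$, Fact 2.4 applies. ∎

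### 4.3 Proof of Lemma 4.4

We name a vertex in every path, then in every tree, so that similar objects receive few distinct names. For a path $Q$ in a small tree, let $|Q|$ be its number of vertices. Its *scale* $\ell(Q)$ is the integer with $2^{\ell(Q)-1}\le|Q|<2^{\ell(Q)}$.

**Claim 4.5** (Naming paths). *One can choose a vertex $\operatorname{mark}(Q)\in Q$ for each path $Q$ so that the following holds. For every path $W$, vertex $g\in W$, and integer $a$, the subpaths of $W$ of scale $a$ that contain $g$ have $O(\log^*m)$ distinct marks.*

*Proof.* Use the vertices of $\Gamma$ as labels in Fact 2.6, so that $\sigma=O(\log^*m)$. Set $M_0(Q)=Q$. For $j\ge1$, join two vertices of $M_{j-1}(Q)$ if their distance is less than $2^j$, and let $M_j(Q)$ be the maximal independent set selected by the rule. By induction on $j$:

- Distinct vertices of $M_j(Q)$ are at distance at least $2^j$. In particular, the next graph has maximum degree 2, so the rule applies.
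- Every vertex of $Q$ is within distance $\sum_{i=1}^j2^i<2^{j+1}$ of $M_j(Q)$.
- Membership of a vertex in $M_j(Q)$ depends only on the part of $Q$ within distance $\sum_{i=1}^j(\sigma+1)2^i\le4\sigma2^j$ of it.

Let $a=\ell(Q)$. If $2^a\le64\sigma$, mark an arbitrary vertex. Only $O(\sigma)$ vertices of $W$ are within distance $2^a$ of $g$, so the claim holds for such $a$.

Otherwise let $j=\lfloor\log(2^a/(64\sigma))\rfloor$, and mark a vertex of $M_j(Q)$ nearest to a middle vertex of $Q$. Its distance from each end of $Q$ is at least

$$2^{a-2}-1-2^{j+1}\ge16\sigma2^j-1-2^{j+1}>4\sigma2^j .$$

The mark therefore also belongs to $M_j(W)$ for every path $W\supseteq Q$. Finally, $M_j(W)$ has at most $2^{a+1-j}+1=O(\sigma)$ vertices within distance $2^a$ of $g$. ∎

**Claim 4.6** (Naming trees). *For some integer $L=O(\log\log m\cdot\log^*m)$, one can choose a vertex $\nu(T')\in T'$ for each small tree $T'$ so that the following holds. If $T$ is a small tree and $s\le|T|\le1.01s$, then the $s$-vertex subtrees of $T$ have at most $L$ distinct names $\nu(T')$.*

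*Proof.* We first extract a central path from a tree. The *branches* of $T$ at $v$ are the components of $T-v$. Let $c_T(v)$ be the minimum of $|T\setminus B|$, where $B$ ranges over these branches and the empty set. Put

$$C_\theta(T)=\{v\in T:c_T(v)\ge\theta\}.$$

We need three properties.

(a) *Some vertex $g$ has $c_T(g)\ge|T|/2$.* Take a centroid of $T$.

(b) *If $\theta>|T|/3$, then $C_\theta(T)$ is a path or is empty.* If $v$ lies between $x$ and $y$, each branch at $v$ avoids one of them and so lies in a branch at that vertex. Thus $c_T(v)\ge\min\{c_T(x),c_T(y)\}$, and $C_\theta(T)$ is connected. If a neighbor $u$ of $v$ lies in $C_\theta(T)$, the branch at $v$ containing $u$ has at least $\theta$ vertices. So $v$ has at most two such neighbors.

(c) *If $T'$ is a subtree of $T$, $\Delta=|T|-|T'|$, and $\theta>0$, then $C_{\theta+\Delta}(T)\subseteq C_\theta(T')\subseteq C_\theta(T)$.* For $v\in T'$, the branches of $T'$ are the nonempty intersections of $T'$ with branches of $T$. This gives $c_T(v)-\Delta\le c_{T'}(v)\le c_T(v)$. For $v\notin T'$, one branch contains all of $T'$, so $c_T(v)\le\Delta$.

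We now define the name of a tree $T'$ with $s$ vertices. By (a) and (b), the sets

$$I=C_{0.45s}(T')\ \subseteq\ O=C_{0.4s}(T')$$

are nonempty paths. Let $a$ be the integer in $[\ell(I),\ell(O)]$ divisible by the largest power of 2. By extending $I$ one vertex at a time, choose a path $Q$ with $I\subseteq Q\subseteq O$ and $\ell(Q)=a$. Set $\nu(T')=\operatorname{mark}(Q)$. All of these choices depend on $T'$ alone.

To count names, fix $T$ with $s\le|T|\le1.01s$. Let $g$ be a centroid of $T$, and consider the paths $X=C_{0.45s}(T)$ and $W=C_{0.4s}(T)$. For every $s$-vertex subtree $T'$, property (c) with $\Delta\le0.01s$ gives

$$g\in I\subseteq X\subseteq O\subseteq W.$$

In particular, the interval $[\ell(I),\ell(O)]$ always contains the fixed integer $\ell(X)$.

Suppose $a$ is an odd multiple of $2^b$. Then $|a-\ell(X)|<2^b$, since otherwise the interval would contain one of $a\pm2^b$, a multiple of $2^{b+1}$. For each $b$, at most one odd multiple of $2^b$ satisfies this inequality. As $1\le a\le\log m+1$, only $O(\log\log m)$ scales $a$ occur.

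For each such scale, $Q$ is a subpath of $W$ containing $g$. Claim 4.5 therefore allows $O(\log^*m)$ names per scale. ∎

We can now define the labels. Let $s_0=1$ and $s_{j+1}=\lfloor1.01s_j\rfloor+1$. For a small tree with $s_j\le|T|<s_{j+1}$, set

$$A(T)=\{\nu(T'):T'\text{ is a subtree of $T$ with }s_j\text{ vertices}\},\qquad\Phi(T)=jL+|A(T)|.$$

By Claim 4.6, $1\le|A(T)|\le L$. Since $j=O(\log m)$, we have $\Phi(T)=O(L\log m)$.

Let $T'\subseteq T$. If $T'$ has a smaller index $j$ than $T$, then $\Phi(T')<\Phi(T)$. If the indices agree, then $A(T')\subseteq A(T)$, so either $\Phi(T')<\Phi(T)$ or the labels coincide. This proves Lemma 4.4 and completes the proof of Theorem 4.1. ∎
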